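\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{assum}{Assumption}
\numberwithin{equation}{section}

\title{The limits of the locally convex regime:\\ a universal weight bound for tanh NeurODEs and AutoencODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cipriani, Fornasier and Scagliotti bound the generalization error of NeurODEs and AutoencODEs with a small Tikhonov parameter $\lambda$, assuming that the cost is strongly convex on an $L^2$ ball around a local minimizer. We study how far this regime extends for the field $\tanh(Wx+b)$. If the cost is convex on any ball around a critical point, however small, then every neuron satisfies $|w|^2+b^2\le \pi^2/12$, whatever the data, the dimension, the time horizon and $\lambda$. The constant is the variance of the density proportional to $\tanh'$. The bound extends to a class of sigmoids, and it is optimal for the error function.
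For the squared loss and a fixed architecture, we deduce that no such critical point exists for small $\lambda$, for an open and dense set of data distributions. This set contains every noiseless classification task with absolutely continuous, integrable inputs. When an AutoencODE reconstructs such inputs, these critical points can persist as $\lambda\to0$ only if the networks converge to the map that replaces the discarded coordinates by their means. Examples show that exceptional data exist, and that the weight bound fails for the smoothed Leaky ReLU.
\end{abstract}

\section{Introduction}
Very deep residual networks can be modeled by controlled differential equations, known as NeurODEs \cite{E,HR,Chen}. Training on a data distribution $\mu_0$ then becomes a mean-field optimal control problem \cite{EHL}, with cost
\begin{equation}\label{eq:J}
J(\theta)=\int \ell\big(\Psi^\theta(z),y\big)\,d\mu_0(z,y)+\lambda\int_0^T|\theta(t)|^2\,dt .
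\end{equation}
Here $\Psi^\theta$ is the input-output map generated by the weights $\theta\in L^2([0,T],\R^m)$. Bonnet, Cipriani, Fornasier and Huang \cite{BCFH} proved that, for large $\lambda$, the cost is strongly convex on a ball containing its minimizer, and they derived uniqueness, stability and a generalization bound. See also \cite[Appendix B]{IO}.

A large $\lambda$ keeps the network close to the untrained one. For this reason Cipriani, Fornasier and Scagliotti \cite{CFS} turned to small $\lambda$, in a framework that also covers the width-varying networks they call AutoencODEs. Their generalization theorem \cite[Theorem 3.10]{CFS} puts no condition on $\lambda$. It assumes instead that the empirical costs are uniformly strongly convex on some ball $B_\rho(\theta^*)\subset L^2$ around a local minimizer of $J$. In finite dimension such a hypothesis is mild, since it holds at every nondegenerate minimizer. It is supported in \cite[Table 1]{CFS} by the Hessian eigenvalues of a discretized $\tanh$ AutoencODE trained on a classification task.

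\paragraph{From local convexity to bounded weights.}
We show that, in continuous depth, this hypothesis is itself a strong constraint on the weights and on $\lambda$. Call a critical point of $J$ \emph{convex} if $J$ is convex on some $L^2$ ball around it. For the field $\tanh(Wx+b)$ we prove the following.
\begin{itemize}
\item At a convex critical point, every neuron satisfies
\[
|w_i(t)|^2+b_i(t)^2\le \frac{\pi^2}{12}\qquad\text{for a.e. } t
\]
(Theorem \ref{thm:bound}). The radius $\pi/\sqrt{12}<0.91$ cannot be replaced by a number smaller than $0.76$.
\item For the squared loss, a fixed architecture and inputs in a fixed ball, the radius of convexity is $O(\lambda)$ as $\lambda\to0$ (Proposition \ref{prop:radius}). This order is attained.
\item For the squared loss and a fixed architecture, there is an open and dense set of data for which convex critical points do not exist below some $\lambda_0>0$. The same holds for all sufficiently close empirical measures (Theorem \ref{thm:threshold}). The set contains the classification task of \cite{CFS}.
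\item For reconstruction of absolutely continuous data with the squared loss, the only possible limit of convex critical points as $\lambda\to0$ is a network that learns nothing but the mean of the discarded coordinates (Theorem \ref{thm:rigid}).
\end{itemize}
These results hold for a class of odd analytic sigmoids $\sigma$, with $\pi^2/12$ replaced by the variance of the normalized density $\sigma'$; the numerical values above are those of $\tanh$. They do not cover the smoothed Leaky ReLU used for reconstruction in \cite{CFS}, for which we show that the weight bound is false.

The proof of the weight bound has three steps. An arbitrary change of one neuron during a short time is small in $L^2$, so local convexity of $J$ forces global convexity of the Hamiltonian. Since $\sigma$ is odd, this bounds the Hessian of the Hamiltonian from both sides. Finally, a Stein identity writes the squared norm of a critical neuron as an average of second derivatives in the bias.

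Several ingredients are classical. Needle variations go back to \cite{Pont}. The gap between second-order conditions in $L^2$ and in $L^\infty$ is the well-known two-norm discrepancy \cite{Ioffe,CT}. The Stein identity is the zero-bias identity for infinitely divisible laws; see \cite{AH,Daly} and the references there. The limiting conditions that we find for autoencoders are those of the principal curves and surfaces of Hastie and Stuetzle \cite{HS}. To our knowledge, the weight bound and its consequences are new. Earlier work gives sufficient conditions for local convexity or for a substitute of it. Besides \cite{BCFH,IO}, Milne \cite{Milne} proves piecewise strong convexity for finite ReLU networks with weight decay where the training error is small. Daudin and Delarue \cite{DD} prove a local Polyak--{\L}ojasiewicz inequality for an open and dense set of data, for measure-valued controls with an entropic penalty of any strength.

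\medskip\noindent
Section \ref{sec:model} sets up the model. Section \ref{sec:mf} contains the main results and compares them with \cite{CFS}. Section \ref{sec:ex} gives the examples, and three auxiliary lemmas are proved in the Appendix.

\subsection*{Probabilistic preliminaries}
We write $\MP_c$ and $\MP_1$ for the probability measures with compact support and with finite first moment, and $W_p$ for the Wasserstein distances. A $W_1$-convergent sequence converges weakly and has uniformly integrable first moments. Our Fourier transform is $\hat f(\xi)=\int e^{i\xi s}f(s)\,ds$. If $\phi$ is a centered infinitely divisible law on $\R$ with variance $v\in(0,\infty)$, Kolmogorov's formula \cite[Section 28]{Bil} provides a probability measure $G$ such that
\begin{equation}\label{eq:kolm}
\hat\phi(\xi)=\exp\Big(v\int_\R\frac{e^{i\xi a}-1-i\xi a}{a^2}\,dG(a)\Big),
\end{equation}
where the integrand equals $-\xi^2/2$ at $a=0$.

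\section{Dynamical Model}\label{sec:model}
\subsection{Notation and basic facts}
We use the model of \cite[Sections 2.2 and 5]{CFS}, leaving out the shadow components that are never activated. Let $n$ be the dimension of the data and $k\in\{1,\dots,n\}$ that of the bottleneck. An input $z=(z_K,z_D)\in\R^k\times\R^{n-k}$ consists of kept and discarded coordinates. The state has an additional shadow part,
\[
x=(x_K,x_D,x_H)\in\R^k\times\R^{n-k}\times\R^{n-k}=\R^d,\qquad x(0)=(z_K,z_D,0).
\]
Fix nodes $0=t_0<\dots<t_{2r+1}=T$. The set $\A(t)\subset\{1,\dots,d\}$ of active components is constant on each $[t_j,t_{j+1})$, the last interval being closed, and it has the following properties.
\begin{itemize}
\item The components of $x_K$ are always active.
\item No component of $x_H$ is active before $t_{r+1}$, and no component of $x_D$ is active from $t_r$ on.
\item All of $x_D$ is active in the first interval, and all of $x_H$ in the last.
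\end{itemize}
Thus at most $n$ components are active at any time. These choices, including $T$, form the \emph{architecture}. The case $k=n$ is a NeurODE, and the case $k<n$ is an AutoencODE.

The control is $\theta=(u_1,\dots,u_d)$, where $u_i=(w_i,b_i)\in\R^{d+1}$ is the $i$-th neuron. Let $M_t$ be the coordinate projection onto the active components, and put $\bar x=(M_tx,1)$. The dynamics and the output are
\begin{equation}\label{eq:ode}
\dot x_i=\MF_i(t,x,\theta)=\begin{cases}\sigma(u_i\cdot\bar x),& i\in\A(t),\\ 0,& i\notin\A(t),\end{cases}
\qquad \Psi^\theta(z)=\Pi x(T):=\big(x_K(T),x_H(T)\big).
\end{equation}
Throughout, $\sigma$ is smooth with $\sigma'$ and $\sigma''$ bounded. In \eqref{eq:J} we take $\lambda>0$, $\mu_0\in\MP_c(\R^{2n})$ and a nonnegative $C^1$ loss $\ell$ whose gradient $\nabla\ell$ in the first argument is locally Lipschitz. The \emph{squared loss} is $\ell(a,y)=|a-y|^2$. We write $(Z,Y)$ for a pair with law $\mu_0$, and $\nu_0$ for the law of $Z$.

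Let $\MR_{(t,T)}$ be the resolvent of the linearization of \eqref{eq:ode} along the trajectory issued from $z$. The co-state is
\[
p(t)=\MR_{(t,T)}^\top\Pi^\top\nabla\ell\big(\Psi^\theta(z),y\big)\in\R^d .
\]
We need two facts from \cite[Proposition 2.1, Lemma 3.4 and Proposition A.7]{CFS}. First, the map $\theta\mapsto(x,p)$, with values in $C([0,T]\times\supp\mu_0)$, is Lipschitz on bounded subsets of $L^2$. Second, $J$ is Fr\'echet differentiable, with
\begin{equation}\label{eq:grad}
\nabla_{u_i}J(\theta)[t]=2\lambda u_i(t)+\mathbf 1_{\{i\in\A(t)\}}\int p_i(t)\,\sigma'\big(u_i(t)\cdot\bar x(t)\big)\,\bar x(t)\,d\mu_0 .
\end{equation}

\begin{definition}
For $\eta\in\R$, the cost is \emph{$\eta$-convex} on a ball if $J-\frac\eta2\|\cdot\|_{L^2}^2$ is convex there. A control $\theta$ is a \emph{convex critical point} if $\nabla J(\theta)=0$ and $J$ is convex on an open ball $B_\rho(\theta)\subset L^2$ for some $\rho>0$.
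\end{definition}

\subsection{Activation functions}
\begin{assum}\label{ass}
The activation $\sigma$ satisfies the following.
\begin{enumerate}
\item[$(i)$] It is odd, and it extends holomorphically, with bounded derivative, to a strip $\{|\mathrm{Im}\,s|<s_0\}$.
\item[$(ii)$] Its derivative is strictly positive on $\R$, and it is a multiple of an infinitely divisible probability density $\phi$ with finite variance $v$.
\end{enumerate}
\end{assum}

\noindent
Such a $\sigma$ is bounded. We set
\[
\kappa=\|\sigma''\|_\infty,\qquad \Lambda=\|\sigma'\|_\infty\sqrt{nv},\qquad L=e^{\Lambda T}.
\]
The error function satisfies Assumption \ref{ass} with $v=1/2$. So does $\tanh$. Indeed, the logistic density $\phi=\frac12\cosh^{-2}$ has the characteristic function
\[
\hat\phi(\xi)=\frac{\pi\xi/2}{\sinh(\pi\xi/2)}=\prod_{j\ge1}\Big(1+\frac{\xi^2}{4j^2}\Big)^{-1},
\]
and each factor belongs to a Laplace law, which is infinitely divisible. In this case $v=\sum_j 1/(2j^2)=\pi^2/12$ and $\kappa=4/(3\sqrt3)$.

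The following identity is known \cite{AH,Daly}. We include its short proof.

\begin{lem}[Stein identity]\label{lem:stein}
Under Assumption \ref{ass}, there is a probability measure $\omega$ on $\R$ such that
\[
s\,\sigma'(s)=-v\int_\R\sigma''(s-a)\,d\omega(a)\qquad\text{for every } s\in\R .
\]
\end{lem}
\begin{proof}
Let $\omega$ be the law of the product of two independent variables, one uniform on $[0,1]$ and one with law $G$. Differentiating \eqref{eq:kolm} gives
\[
\hat\phi'(\xi)=-v\,\xi\,\hat\phi(\xi)\int_\R\int_0^1e^{i\xi\tau a}\,d\tau\,dG(a)=-v\,\xi\,\hat\phi(\xi)\,\hat\omega(\xi).
\]
Hence $s\phi(s)$ and $-v(\phi*\omega)'=-v\,\phi'*\omega$ have the same Fourier transform as tempered distributions. Both functions are continuous, so they coincide.
\end{proof}

\section{Mean-field Analysis}\label{sec:mf}
Assumption \ref{ass} is in force in this whole section, and the architecture is fixed.

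\subsection{The bound on the weights}
We first express what local convexity of $J$ implies at a single instant. The control need not be critical.

\begin{lem}[Local convexity is a global condition]\label{lem:needle}
Let $J$ be $\eta$-convex on a ball around $\theta$, and let $x,p$ be the state and co-state of $\theta$. Then, for every $t\in[0,T]$, every $i\in\A(t)$ and every $u\in\R^{d+1}$, we have in operator norm
\begin{equation}\label{eq:matrix}
\Big|\int p_i(t)\,\sigma''\big(u\cdot\bar x(t)\big)\,\bar x(t)\bar x(t)^\top d\mu_0\Big|\le 2\lambda-\eta .
\end{equation}
In particular, $\eta\le2\lambda$, and the last diagonal entry satisfies
\begin{equation}\label{eq:scalar}
\Big|\int p_i(t)\,\sigma''\big(u\cdot\bar x(t)\big)\,d\mu_0\Big|\le 2\lambda-\eta .
\end{equation}
\end{lem}
\begin{proof}
Fix $t$ and $i$, and consider the Hamiltonian of the neuron,
\[
H(u)=\lambda|u|^2+\int p_i(t)\,\sigma\big(u\cdot\bar x(t)\big)\,d\mu_0 .
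\]
Let $I_\varepsilon\ni t$ be an interval of length $\varepsilon$ on which $\A$ is constant. Given $u,\tilde u\in\R^{d+1}$, define $\theta^\varepsilon$ and $\tilde\theta^\varepsilon$ by replacing $u_i$ on $I_\varepsilon$ with the constants $u$ and $\tilde u$, respectively. Both controls tend to $\theta$ in $L^2$. Therefore, for small $\varepsilon$,
\[
\big\langle\nabla J(\theta^\varepsilon)-\nabla J(\tilde\theta^\varepsilon),\,\theta^\varepsilon-\tilde\theta^\varepsilon\big\rangle\ge\eta\,\varepsilon\,|u-\tilde u|^2 .
\]
Their states and co-states converge uniformly to $x$ and $p$, which are continuous. By \eqref{eq:grad}, $\nabla_{u_i}J(\theta^\varepsilon)=\nabla H(u)+o(1)$ uniformly on $I_\varepsilon$, and likewise for $\tilde u$. Dividing by $\varepsilon$ and passing to the limit, we get
\[
\big(\nabla H(u)-\nabla H(\tilde u)\big)\cdot(u-\tilde u)\ge\eta|u-\tilde u|^2 .
\]
Thus $\nabla^2H\succeq\eta\,\Id$ on all of $\R^{d+1}$. If $S(u)$ denotes the symmetric matrix in \eqref{eq:matrix}, this reads $S(u)\succeq-(2\lambda-\eta)\Id$. Since $\sigma''$ is odd, we also have $S(u)=-S(-u)\preceq(2\lambda-\eta)\Id$.
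\end{proof}

\begin{thm}[Universal weight bound]\label{thm:bound}
Under Assumption \ref{ass}, let $\theta$ be a critical point of $J$, and let $J$ be $\eta$-convex on some ball around $\theta$. Then, for every $i$ and a.e. $t\in[0,T]$,
\begin{equation}\label{eq:bound}
|w_i(t)|^2+b_i(t)^2\le v\Big(1-\frac{\eta}{2\lambda}\Big).
\end{equation}
In particular, every convex critical point belongs to the set
\[
\Theta=\big\{\theta:\ |u_i(t)|^2\le v\ \text{ for every $i$ and a.e. }t\big\}.
\]
\end{thm}
\begin{proof}
If $i\notin\A(t)$, then $u_i(t)=0$ by \eqref{eq:grad}. Otherwise, take the scalar product of \eqref{eq:grad} with $u_i=u_i(t)$. By Lemma \ref{lem:stein} and Fubini's theorem,
\[
2\lambda|u_i|^2=-\int p_i\,(u_i\cdot\bar x)\,\sigma'(u_i\cdot\bar x)\,d\mu_0
=v\int_\R\Big(\int p_i\,\sigma''(u_i\cdot\bar x-a)\,d\mu_0\Big)d\omega(a).
\]
The inner integral is the one in \eqref{eq:scalar}, evaluated at $u=(w_i,b_i-a)$. Hence it is at most $2\lambda-\eta$.
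\end{proof}

For $\theta\in\Theta$ we have $|\nabla_x\MF|\le\Lambda$. Consequently the network $\Psi^\theta$ is $L$-Lipschitz, and so is its inverse when $k=n$. Lowering $\lambda$ does not relax these constraints.

\subsection{Lower bounds on the regularization}
The first consequence concerns the size of the ball, and it holds for all data.

\begin{proposition}[Radius of convexity]\label{prop:radius}
Let $\ell$ be the squared loss, and let $\supp\nu_0\subset B_R(0)$. If $\theta$ is a critical point and $J$ is convex on $B_\rho(\theta)$, then
\[
\lambda\ge c\,\min\{\rho,1\},
\]
where $c>0$ depends only on $\sigma,n,T$ and $R$.
\end{proposition}
\begin{proof}
Let $\tau=\min\{1,T,\Lambda^{-1}\log\frac32\}$. For $0\le s<\min\{\rho,1\}$, define $\theta^s\in B_\rho(\theta)$ by adding $s$ to the bias $b_1$ on $[T-\tau,T]$, and put
\[
e(s)=\int\big(\Psi_1^{\theta^s}(z)-y_1\big)\,d\mu_0 .
\]
Apply \eqref{eq:scalar} to $\theta^s$ with $t=T$, $i=1$ and $u=(0,b)$. Taking the supremum over $b$ gives $|e(s)|\le\lambda/\kappa$.

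By Theorem \ref{thm:bound}, along the trajectories of $\theta^s$ we have $|\nabla_x\MF|\le\Lambda$, so $(\MR_{(t,T)})_{11}\ge\frac12$ on $[T-\tau,T]$. The argument of $\sigma$ in the first neuron is bounded in absolute value by $B=1+\sqrt v\,(1+R+\sqrt n\|\sigma\|_\infty T)$. Therefore
\[
e'(s)=\int\!\!\int_{T-\tau}^T(\MR_{(t,T)})_{11}\,\sigma'(u_1\cdot\bar x+s)\,dt\,d\mu_0\ge c_0:=\frac\tau2\min_{[-B,B]}\sigma' .
\]
It follows that $c_0s\le e(s)-e(0)\le2\lambda/\kappa$.
\end{proof}

The next bound does not involve the radius. It is useful when the labels occupy less volume than the inputs.

\begin{proposition}[An explicit threshold]\label{prop:entropy}
Let $k=n$, let $\ell$ be the squared loss, and suppose that $J$ has a convex critical point. Then, for every probability density $\gamma$ on $\R^n$ with finite second moment and finite entropy $h(\gamma)=-\int\gamma\log\gamma$,
\begin{equation}\label{eq:entropy}
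\prod_{i=1}^n\Big(\|Y_i\|_{L^2}+\sqrt{\lambda/\kappa}+L\,W_2(\nu_0,\gamma)\Big)\ge(2\pi e)^{-n/2}\exp\Big(h(\gamma)-n\|\sigma'\|_\infty\sqrt v\,T\Big).
\end{equation}
\end{proposition}
\begin{proof}
Let $\Psi$ be the network of the convex critical point. In \eqref{eq:matrix}, take $t=T$, $u=(0,b)$ and the entry $(i,d+1)$. This gives $|\E[(\Psi_i(Z)-Y_i)\Psi_i(Z)]|\le\lambda/\kappa$, whence
\[
\|\Psi_i\|_{L^2(\nu_0)}\le\|Y_i\|_{L^2}+\sqrt{\lambda/\kappa}.
\]
Since $\Psi$ is $L$-Lipschitz, $\|\Psi_i\|_{L^2(\gamma)}$ is at most the $i$-th factor in \eqref{eq:entropy}.

Theorem \ref{thm:bound} also gives $|\operatorname{div}_x\MF|\le n\|\sigma'\|_\infty\sqrt v$. Using Liouville's formula and then the Gaussian upper bound on the entropy, we obtain
\[
h(\gamma)-n\|\sigma'\|_\infty\sqrt v\,T\le h(\gamma)+\int\log\det\nabla\Psi\,d\gamma=h(\Psi_\#\gamma)\le\sum_{i=1}^n\log\big(\sqrt{2\pi e}\,\|\Psi_i\|_{L^2(\gamma)}\big).\qedhere
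\]
\end{proof}

\begin{rmk}
Consider $N$ independent standard Gaussian inputs in $\R^2$ with labels $(\pm1,0)$, and a constant-width $\tanh$ network with $T=2$. Let $\gamma$ be the standard Gaussian. The right-hand side of \eqref{eq:entropy} is $e^{-2\pi/\sqrt3}>0.0265$. For $\lambda=5\cdot10^{-4}$, the left-hand side converges almost surely to a number below $0.0262$. Hence, almost surely for large $N$, the empirical cost has no convex critical point for any $\lambda\le5\cdot10^{-4}$.
\end{rmk}

\subsection{Vanishing regularization and finite samples}
In this subsection $\ell$ is the squared loss. We allow $\mu_0\in\MP_1(\R^{2n})$, so as to include Gaussian inputs, and we train on compactly supported approximations of $\mu_0$. These may be empirical measures, or $\mu_0$ itself if its support is compact. We write $J_{\lambda,\mu}$ for the cost with parameter $\lambda$ and data $\mu$, and we consider sequences such that
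\begin{equation}\label{eq:seq}
\lambda_j\to0,\qquad \mu^j\in\MP_c,\quad W_1(\mu^j,\mu_0)\to0,\qquad \theta_j\text{ is a convex critical point of }J_{\lambda_j,\mu^j}.
\end{equation}
No bound on $\theta_j$ is assumed, but Theorem \ref{thm:bound} gives $\theta_j\in\Theta$. By Lemma \ref{lem:compact}, every subsequence of $\Psi_j:=\Psi^{\theta_j}$ then has a limit point in $C^1_{\rm loc}$.

\begin{proposition}\label{prop:limit}
Assume \eqref{eq:seq}. Every $C^1_{\rm loc}$ limit point $\Psi$ of $(\Psi_j)$ satisfies, almost surely,
\begin{equation}\label{eq:limit}
\nabla\Psi(Z)^\top\big(\Psi(Z)-\E[Y\mid Z]\big)=0,\qquad \E[Y\mid\Psi(Z)]=\Psi(Z).
\end{equation}
\end{proposition}
\begin{proof}
At $t=0$, the active parts of the state and co-state are $z$ and $2\nabla\Psi_j(z)^\top(\Psi_j(z)-y)$. At $t=T$, they are $\Psi_j(z)$ and $2(\Psi_j(z)-y)$. Thus, by \eqref{eq:scalar}, for all $(w,b)\in\R^{n+1}$ every component of the two vectors
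\[
\int\sigma''(w\cdot z+b)\,\nabla\Psi_j(z)^\top\big(\Psi_j(z)-y\big)\,d\mu^j,\qquad
\int\sigma''\big(w\cdot\Psi_j(z)+b\big)\big(\Psi_j(z)-y\big)\,d\mu^j
\]
is at most $\lambda_j$ in absolute value. The integrands are continuous and bounded by $C(1+|z|+|y|)$. Along the subsequence they converge locally uniformly. By $W_1$-convergence, both integrals vanish when $(\Psi_j,\mu^j)$ is replaced by $(\Psi,\mu_0)$.

Now apply Lemma \ref{lem:discr} componentwise to the push-forward of $\nabla\Psi^\top(\Psi-y)\,\mu_0$ under $(z,y)\mapsto z$, and to that of $(\Psi-y)\,\mu_0$ under $(z,y)\mapsto\Psi(z)$. Both measures are zero, which is \eqref{eq:limit}.
\end{proof}

For reconstruction, these conditions determine the network. We say that $\nu_0$ is \emph{determining} if no nonzero real-analytic function on $\R^n$ vanishes on its support. Every absolutely continuous law is determining. So are some laws on smooth curves, such as those whose support is the closure of the graph of $e^{-1/s}$ over $(0,1]$.

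\begin{thm}[Rigidity of AutoencODEs]\label{thm:rigid}
Under Assumption \ref{ass} and for the squared loss, let $k<n$ and $Y=Z$, and let $\nu_0\in\MP_1(\R^n)$ be determining. If a sequence as in \eqref{eq:seq} exists, then
\[
\E[Z_D\mid Z_K]=\E[Z_D]\ \text{ a.s.},\qquad\text{and}\qquad \Psi_j(z)\to\big(z_K,\E[Z_D]\big)\ \text{ locally uniformly.}
\]
\end{thm}
\begin{proof}
Let $\Psi$ be a limit point, and put $e(z)=z-\Psi(z)$. By Lemma \ref{lem:compact}, the map $\nabla\Psi^\top e$ is real-analytic. By \eqref{eq:limit}, it vanishes on $\supp\nu_0$, and hence on $\R^n$. It follows that
\[
\nabla\big(\tfrac12|e|^2\big)=(\Id-\nabla\Psi)^\top e=e .
\]
So $e$ is a gradient. The matrix $\nabla\Psi=\Id-\nabla e$ is therefore symmetric, and $\nabla\Psi\,e=0$.

The field $e$ is globally Lipschitz. Along a solution of $\dot z=e(z)$, the value $\Psi(z(s))$ is constant, and so $e(z(s))=\exp(s)\,e(z(0))$ for all $s\ge0$. The first $k$ components of $e$ are bounded on $\R^n$ by \eqref{eq:props}. Since $z(0)$ is arbitrary, they vanish identically.

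The first $k$ rows of $\nabla\Psi$ are thus $(\Id_k,0)$. By symmetry, $\nabla\Psi$ is block diagonal. Its rank is at most $k$, so the second block is zero. Hence $\Psi(z)=(z_K,c)$ for a constant $c$. The second identity in \eqref{eq:limit} becomes $\E[Z_D\mid Z_K]=c$, which forces $c=\E[Z_D]$. The limit point is therefore unique, and the whole sequence converges.
\end{proof}

\begin{thm}[Absence of convex critical points]\label{thm:threshold}
Under Assumption \ref{ass} and for the squared loss, fix an architecture. Let $\mu_0\in\MP_1(\R^{2n})$, put $f(z)=\E[Y\mid Z=z]$, and suppose that one of the following holds.
\begin{enumerate}
\item[$(a)$] \emph{Regression:} $k=n$, and $f$ does not agree $\nu_0$-a.e. with any real-analytic $L$-bi-Lipschitz map of $\R^n$.
\item[$(b)$] \emph{Classification:} $\nu_0$ is absolutely continuous, and $f$ is constant on a set of positive $\nu_0$-measure.
\item[$(c)$] \emph{Reconstruction:} $k<n$, $Y=Z$, $\nu_0$ is determining, and $\E[Z_D\mid Z_K]$ is not a.s. constant.
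\end{enumerate}
Then there are $\lambda_0,\delta>0$ such that $J_{\lambda,\mu}$ has no convex critical point whenever $\lambda<\lambda_0$, $\mu\in\MP_c$ and $W_1(\mu,\mu_0)<\delta$. Moreover, the set of all $\mu_0$ for which this conclusion holds is open and dense in $(\MP_1(\R^{2n}),W_1)$.
\end{thm}
\begin{proof}
If the conclusion fails, there is a sequence as in \eqref{eq:seq}. Let $\Psi$ be a limit point.

In case $(a)$, the map $\Psi$ is real-analytic and $L$-bi-Lipschitz by Lemma \ref{lem:compact}. In particular $\nabla\Psi$ is invertible, and \eqref{eq:limit} gives $f=\Psi$ $\nu_0$-a.e., a contradiction.

In case $(b)$, let $y_0$ be the constant value. By \eqref{eq:limit}, the real-analytic map $\nabla|\Psi-y_0|^2$ vanishes on a set of positive Lebesgue measure, and hence everywhere. So $\Psi$ is bounded. This contradicts \eqref{eq:props}, because $k\ge1$.

Case $(c)$ is excluded by Theorem \ref{thm:rigid}.

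Openness follows from the triangle inequality. For density, convolve a given measure with a narrow Gaussian, and then replace the label by $0$ whenever the input lies in a small ball. The result satisfies $(b)$, and it can be made arbitrarily close to the given measure.
\end{proof}

\subsection{Comparison with previous results}
Under the hypotheses of \cite[Theorem 3.10]{CFS}, the empirical costs are $\eta$-convex on $B_\rho(\theta^*)$ with $\eta>0$, and they converge to $J$. So $\theta^*$ is a convex critical point of $J$. For $\tanh$ networks, that theorem therefore applies only to minimizers whose neurons have norm below $0.91$. With the squared loss, it requires $\lambda\ge c\min\{\rho,1\}$ for all data, and $\lambda\ge\lambda_0$ for the data of Theorem \ref{thm:threshold}. For those data, a lower bound on $\lambda$, explicit in \cite{BCFH}, is thus also implicit in \cite{CFS}. It cannot be removed by any argument based on convexity on an $L^2$ ball around a minimizer.

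This does not contradict \cite[Theorem 3.10]{CFS}, nor does it show that generalization fails for small $\lambda$. Conditions of a different kind, such as the one in \cite{DD}, are not affected. We also note that the threshold $\lambda_0$ in Theorem \ref{thm:threshold} comes from compactness. It is not explicit, and it depends on the architecture.

\begin{rmk}
The experiment behind \cite[Table 1]{CFS} has Gaussian inputs and deterministic labels, so with the squared loss it falls under case $(b)$. The table, however, concerns a network with finitely many layers, where a positive definite Hessian does give a convex neighborhood. The next section shows that this implication fails in $L^2$.
\end{rmk}

\section{Examples}\label{sec:ex}
In this section $\ell$ is the squared loss. We denote by $Q_\theta(\vartheta)=\frac{d^2}{ds^2}J(\theta+s\vartheta)|_{s=0}$ the second variation, which is computed in Lemma \ref{lem:second}.

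\subsection*{Sharpness of the bounds}
The following construction does not need Assumption \ref{ass}.

\begin{proposition}\label{prop:one}
Let $n=k=1$ and $\sigma'>0$, and put $g(\beta)=\beta/\sigma'(\beta)$. Let $I$ be a compact interval with nonempty interior on which $\beta\sigma''(\beta)<0$. For every sufficiently small $T$ there are $y\in\R$ and $\lambda_1>0$ such that, for $\mu_0=\delta_{(0,y)}$ and every $\lambda<\lambda_1$, the cost has a critical point $\theta=(w,b)$ with the following properties.
\begin{enumerate}
\item[$(i)$] We have $b(t)\in I$ for all $t$, and $Q_\theta(\vartheta)\ge\lambda\|\vartheta\|_{L^2}^2$ for all $\vartheta$.
\item[$(ii)$] If $\sup\{g(\beta)\sigma''(s):\beta\in I,\ s\in\R\}<1$, then $J$ is $c\lambda$-convex on $B_{c\lambda}(\theta)$, with $c>0$ independent of $\lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}
On $I$ we have $g'=(\sigma'-\beta\sigma'')/\sigma'^2>0$, so $g|_I$ has a smooth inverse. Choose $\beta_1<\beta_2<\beta_3$ in the interior of $I$. For $\beta\in[\beta_1,\beta_3]$, solve
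\[
\dot x=\sigma(\zeta),\qquad \dot q=-q\,\sigma'(\zeta)\,w,\qquad x(0)=0,\quad q(0)=g(\beta),
\]
where
\[
\zeta=g^{-1}\big(q(1+x^2)\big),\qquad b=\frac{\zeta}{1+x^2},\qquad w=bx .
\]
For small $T$ the solution exists on $[0,T]$, and uniformly in $\beta$ and $t$ we have
\[
q=g(\beta)+O(T),\qquad \zeta,\,b=\beta+O(T),\qquad x(T)=T\sigma(\beta)+O(T^2).
\]
In particular, $\zeta$ and $b$ stay in $I$. By construction, $\zeta=wx+b$ and $(w,b)=q\sigma'(\zeta)(x,1)$.

Put $y=T\sigma(\beta_2)$. For small $T$, and then for all small $\lambda$, the quantity $x(T)+\lambda q(T)-y$ is negative at $\beta_1$ and positive at $\beta_3$. Choose $\beta$ at which it vanishes. Then the co-state of $\theta=(w,b)$ is $p=-2\lambda q$, and $\theta$ is critical by \eqref{eq:grad}.

We may assume that $T,\lambda\le1$ and $\|\theta\|_{L^2}\le\frac12$. Let $0\le c\le\frac12$ and $\|\tilde\theta-\theta\|_{L^2}\le c\lambda$. The state, co-state and linearized state of $\tilde\theta$ satisfy, by Gronwall's lemma,
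\[
|\tilde x|\le C\sqrt T,\qquad |\tilde p+2\lambda g(\beta)|\le C\lambda(T+c),\qquad |\xi|\le C\sqrt T\,\|\vartheta\|_{L^2},
\]
where $C$ depends only on $\sigma$ and $I$. Write $\vartheta=(\vartheta_w,\vartheta_b)$ and $\tilde\zeta=\tilde w\tilde x+\tilde b$. Dropping the nonnegative terminal term in \eqref{eq:Q}, we obtain
\[
Q_{\tilde\theta}(\vartheta)\ge2\lambda\int_0^T\Big(|\vartheta|^2-g(\beta)\,\sigma''(\tilde\zeta)\,\vartheta_b^2\Big)dt-C\lambda\big(\sqrt T+c\big)\|\vartheta\|_{L^2}^2 .
\]
For $c=0$ we have $\tilde\zeta=\zeta\in I$. Since $0\notin I$, this gives $g(\beta)\sigma''(\tilde\zeta)<0$, and $(i)$ follows for small $T$. Under the hypothesis of $(ii)$, the integrand is at least a fixed positive multiple of $|\vartheta|^2$. It then suffices to take $T$ and $c$ small.
\end{proof}

We draw four conclusions.
\begin{itemize}
\item For $\sigma=\operatorname{erf}$, the function $g$ is increasing and $\kappa g(1/\sqrt2)=1$. So $(ii)$ applies to every $I\subset(0,\sqrt v)$, and the constant $v$ in Theorem \ref{thm:bound} is optimal.
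\item For $\sigma=\tanh$, we have $\kappa g(\beta)=\frac4{3\sqrt3}\beta\cosh^2\beta<1$ on $[0.76,0.761]$. The best universal bound on the norm of a neuron thus lies between $0.76$ and $\pi/\sqrt{12}$; we do not know its exact value. The example also shows that the order $\lambda$ in Proposition \ref{prop:radius} is attained, and that the conclusion of Theorem \ref{thm:threshold} fails for some data.
\item For $\sigma=\tanh$ and $I\subset(\sqrt v,\infty)$, part $(i)$ gives a critical point with coercive second variation. By Theorem \ref{thm:bound}, it has no convex neighborhood.
\item For the smoothed Leaky ReLU $\sigma(s)=\alpha s+a^{-1}\log(1+e^{as})$, with $\alpha\ge0$ and $a>0$, we have $\sigma''>0$. So $(ii)$ applies to every $I\subset(-\infty,0)$, and there is no universal weight bound. We leave open whether Theorem \ref{thm:threshold} has an analogue for this activation.
\end{itemize}

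\subsection*{The untrained AutoencODE}
The case left by Theorem \ref{thm:rigid} does occur. It suffices that the discarded coordinates have conditional mean zero and that the kept ones span a leading principal subspace.

\begin{proposition}
Under Assumption \ref{ass}, let $k<n$ and $Y=Z$, and let $\nu_0\in\MP_c(\R^n)$ be absolutely continuous. Suppose that $\E[Z_D\mid Z_K]=0$, and that no eigenvalue of $\operatorname{Cov}(Z_D)$ exceeds the smallest eigenvalue of $\operatorname{Cov}(Z_K)$. Then, for every $\lambda>0$, the control $\theta=0$ is critical and $J$ is $\lambda$-convex on a ball around it.
\end{proposition}
\begin{proof}
At $\theta=0$ we have $x=(z_K,z_D,0)$ and $p=(0,0,-2z_D)$. Whenever a shadow component is active, $\bar x=(z_K,0,0,1)$ depends only on $z_K$. Hence $\nabla J(0)=0$.

Split \eqref{eq:Q} as $Q_\theta=2\lambda\|\cdot\|_{L^2}^2+Q^1_\theta+Q^2_\theta$, where
\[
Q^1_\theta(\vartheta)=\int_0^T\sum_{i\in\A(t)}\int p_i\,\sigma''(u_i\cdot\bar x)\,(\vartheta_i\cdot\bar x)^2\,d\mu_0\,dt .
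\]
It is enough to show that $Q^2_0\ge0$, and that $Q^2_\theta\to Q^2_0$ and $Q^1_\theta\to0$ as $\theta\to0$ in $L^2$, uniformly over $\|\vartheta\|_{L^2}=1$.

At $\theta=0$, the active components of the linearized state satisfy $\dot\xi_i=\sigma'(0)\,\vartheta_i\cdot\bar x$. For $t\ge t_r$, therefore, $\xi_H(t)$ is an affine function of $z_K$, and $\xi_K(t)$ is the sum of such a function and of $Az_D$, for a matrix $A$ independent of $t$. Write $\xi_H(T)=Bz_K+c$. Using $\E[Z_D\mid Z_K]=0$, we find
\[
Q^2_0(\vartheta)=2\E|\xi_K(T)|^2+2\E|\xi_H(T)|^2-4\E[Z_D\cdot BAZ_D]
\]
and $\E|\xi_K(T)|^2\ge\E|AZ_D|^2$. The hypothesis on the eigenvalues gives $\E|\xi_H(T)|^2\ge\E|B^\top Z_D|^2$. Hence
\[
Q^2_0(\vartheta)\ge2\,\E\big|AZ_D-B^\top Z_D\big|^2\ge0 .
\]

Let now $\|\theta\|_{L^2}\le1$. By Gronwall's lemma, $x$, $p$ and $\xi$ are uniformly bounded, and they differ from their values at $\theta=0$ by at most $C\|\theta\|_{L^2}$. Moreover $|\sigma'(u_i\cdot\bar x)-\sigma'(0)|\le C|u_i|$. The Cauchy--Schwarz inequality then gives $|Q^2_\theta(\vartheta)-Q^2_0(\vartheta)|\le C\|\theta\|_{L^2}$.

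In $Q^1_\theta$, replacing $p$ by $(0,0,-2z_D)$ costs at most $C\|\theta\|_{L^2}$. Only shadow neurons remain, and while they are active $\bar x(t)$ is a function of $x_K(t_r)$. So each remaining spatial integral has the form $\int z_l\,\varphi(x_K(t_r))\,d\nu_0$, where $z_l$ is a discarded coordinate. Here $|\varphi|\le C|\vartheta(t)|^2$ on a fixed ball that contains $z_K$ and $x_K(t_r)$ for all $z\in\supp\nu_0$. Since $\int z_l\,\varphi(z_K)\,d\nu_0=0$, we obtain
\[
|Q^1_\theta(\vartheta)|\le C\|\theta\|_{L^2}+C\,\|\Xi^\theta_\#\nu_0-\nu_0\|_{TV},\qquad \Xi^\theta(z):=\big(x_K(t_r),z_D\big).
\]
As $\theta\to0$, the map $\Xi^\theta$ tends to the identity locally uniformly, and $\nabla\Xi^\theta\to\Id$ uniformly on $\R^n$. In particular it is a diffeomorphism for small $\theta$. The total variation distance tends to zero: this follows from the change of variables formula for continuous compactly supported densities, and by approximation in $L^1$ in general.
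\end{proof}

\appendix
\section{Appendix}

\begin{lem}[Compactness of the networks]\label{lem:compact}
Under Assumption \ref{ass}, the family $\{\Psi^\theta:\theta\in\Theta\}$ is relatively compact in $C^1_{\rm loc}(\R^n,\R^n)$. Every $\Psi$ in its closure is real-analytic and satisfies
\begin{equation}\label{eq:props}
|\nabla\Psi|\le L,\qquad \operatorname{rank}\nabla\Psi\le k,\qquad |\Psi(z)-(z_K,0)|\le\sqrt n\,\|\sigma\|_\infty T .
\end{equation}
If $k=n$, then $\Psi$ is $L$-bi-Lipschitz.
\end{lem}
\begin{proof}
Let $|\sigma'|\le M$ on the strip of Assumption \ref{ass}. On that strip $\sigma$ is bounded and $|\mathrm{Im}\,\sigma(s)|\le M|\mathrm{Im}\,s|$. Solve \eqref{eq:ode} with $\theta\in\Theta$ and a complex input $z$. As long as $|\mathrm{Im}\,x|<s_0/\sqrt v$, Gronwall's lemma gives
\[
|\mathrm{Im}\,x(t)|\le e^{M\sqrt{nv}\,t}\,|\mathrm{Im}\,z| .
\]
Hence all the maps $\Psi^\theta$ extend holomorphically to the tube $\{|\mathrm{Im}\,z|<s_0v^{-1/2}e^{-M\sqrt{nv}\,T}\}$, where they are locally uniformly bounded. Montel's theorem yields the compactness and the analyticity of the limits.

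For $\Psi^\theta$, the Lipschitz bounds follow from $|\nabla_x\MF|\le\Lambda$, and the last bound in \eqref{eq:props} from $|\dot x|\le\sqrt n\|\sigma\|_\infty$. The rank is at most $k$ because the output depends on $z$ only through $x_K(t_r)\in\R^k$. All these properties pass to $C^1_{\rm loc}$ limits.
\end{proof}

The next lemma is a version of the discriminatory property of sigmoids \cite{Cyb}.

\begin{lem}\label{lem:discr}
Under Assumption \ref{ass}, let $\nu$ be a finite signed measure on $\R^n$ such that $\int\sigma''(w\cdot z+b)\,d\nu(z)=0$ for all $(w,b)$. Then $\nu=0$.
\end{lem}
\begin{proof}
For each $w$, the function $b\mapsto\int\phi(w\cdot z+b)\,d\nu(z)$ is constant and integrable, so it is zero. Its Fourier transform at $1$ equals $\hat\phi(1)\hat\nu(-w)$, and $\hat\phi(1)\ne0$ by \eqref{eq:kolm}. Hence $\hat\nu\equiv0$.
\end{proof}

\begin{lem}[Second variation]\label{lem:second}
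Let $\ell$ be the squared loss, and let $\theta,\vartheta\in L^2$. Then $s\mapsto J(\theta+s\vartheta)$ is of class $C^2$, and
\begin{equation}\label{eq:Q}
\begin{split}
Q_\theta(\vartheta)={}&2\lambda\|\vartheta\|_{L^2}^2+2\int|\Pi\xi(T)|^2\,d\mu_0\\
&+\int_0^T\sum_{i\in\A(t)}\int p_i\Big[\sigma''(u_i\cdot\bar x)\big(\vartheta_i\cdot\bar x+u_i\cdot\bar\xi\big)^2+2\sigma'(u_i\cdot\bar x)\,\vartheta_i\cdot\bar\xi\Big]d\mu_0\,dt .
\end{split}
\end{equation}
Here $\bar\xi=(M_t\xi,0)$, and the linearized state $\xi$ starts from $0$ and solves $\dot\xi_i=\mathbf 1_{\{i\in\A(t)\}}\,\sigma'(u_i\cdot\bar x)(\vartheta_i\cdot\bar x+u_i\cdot\bar\xi)$.
\end{lem}
\begin{proof}
The field $(x,s)\mapsto\MF(t,x,\theta(t)+s\vartheta(t))$ is smooth. On bounded sets, its derivatives of order at most two are bounded by the integrable function $C(1+|\theta(t)|^2+|\vartheta(t)|^2)$. The solution of the Carath\'eodory equation \eqref{eq:ode} is therefore $C^2$ in $(z,s)$.

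Its first derivative in $s$ at $s=0$ is $\xi$. Its second derivative $\chi$ solves $\dot\chi=\nabla_x\MF\,\chi+f$ with $\chi(0)=0$, where $f_i$ is the square bracket in \eqref{eq:Q} for active $i$, and zero otherwise. By variation of constants,
\[
2\big(\Psi^\theta(z)-y\big)\cdot\Pi\chi(T)=\int_0^Tp\cdot f\,dt .
\]
Differentiating \eqref{eq:J} twice now gives \eqref{eq:Q}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AH} B. Arras and C. Houdr\'e. On Stein's method for infinitely divisible laws with finite first moment. arXiv:1712.10051.
\bibitem{Bil} P. Billingsley. \emph{Probability and Measure}. Third edition, Wiley, 1995.
\bibitem{BCFH} B. Bonnet, C. Cipriani, M. Fornasier and H. Huang. A measure theoretical approach to the mean-field maximum principle for training NeurODEs. \emph{Nonlinear Anal.} 227 (2023), 113161.
\bibitem{CT} E. Casas and F. Tr\"oltzsch. Second order optimality conditions and their role in PDE control. \emph{Jahresber. Dtsch. Math.-Ver.} 117 (2015), 3--44.
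\bibitem{Chen} R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. \emph{NeurIPS}, 2018.
\bibitem{CFS} C. Cipriani, M. Fornasier and A. Scagliotti. From NeurODEs to AutoencODEs: a mean-field control framework for width-varying neural networks. arXiv:2307.02279.
\bibitem{Cyb} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems} 2 (1989), 303--314.
\bibitem{Daly} F. Daly. Biasing with an independent increment: Gaussian approximations and proximity of Poisson mixtures. arXiv:2503.05586.
\bibitem{DD} S. Daudin and F. Delarue. Genericity of Polyak--Lojasiewicz inequalities for entropic mean-field neural ODEs. arXiv:2507.08486.
\bibitem{E} W. E. A proposal on machine learning via dynamical systems. \emph{Commun. Math. Stat.} 5 (2017), 1--11.
\bibitem{EHL} W. E, J. Han and Q. Li. A mean-field optimal control formulation of deep learning. \emph{Res. Math. Sci.} 6 (2019), 10.
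\bibitem{HR} E. Haber and L. Ruthotto. Stable architectures for deep neural networks. \emph{Inverse Problems} 34 (2017), 014004.
\bibitem{HS} T. Hastie and W. Stuetzle. Principal curves. \emph{J. Amer. Statist. Assoc.} 84 (1989), 502--516.
\bibitem{Ioffe} A. D. Ioffe. Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality. \emph{SIAM J. Control Optim.} 17 (1979), 266--288.
\bibitem{IO} N. Isobe and M. Okumura. Variational formulations of ODE-Net as a mean-field optimal control problem and existence results. arXiv:2303.05924.
\bibitem{Milne} T. Milne. Piecewise strong convexity of neural networks. arXiv:1810.12805.
\bibitem{Pont} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko. \emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.
\end{thebibliography}
\end{document}
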